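# Strong Learning of Anchored Grammars Needs Busy Beaver Many Samples Unless Parses Are Pooled by a Known Power Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Fijalkow (2020) recover anchored, locally unambiguous, strictly upward monotonic PCFGs from strings with a deliberately naive estimator. We ask how far its sample complexity can be improved. A PCFG adds up the scores of a string's parses, and we allow any continuous homogeneous pooling rule in place of the sum. Take grammars in their class with at most $m$ productions and with polynomially bounded weights, inverse weights and expected length. We show that the number of samples needed to recover the productions has a computable bound if and only if the rule is a power sum $(\sum_i x_i^p)^{1/p}$ with known $p$. Otherwise every estimator needs $\mathrm{BB}(\Omega(m))$ samples in the worst case, where $\mathrm{BB}$ is the busy beaver function. This holds even for known rules arbitrarily close to the sum. The naive estimator succeeds with $\mathrm{BB}(O(m))$ samples under every monotone rule. For monotone rules other than a known power sum, it is therefore optimal up to a constant factor in $m$.

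## 1 Introduction

A strong learner sees only strings, and has to recover the grammar that assigned trees to them. Clark and Fijalkow (2020) give three conditions on a context-free grammar (CFG) that make this possible, and an estimator, Algorithm A, that is consistent for probabilistic CFGs (PCFGs) satisfying them. They note two weaknesses. The estimator uses data inefficiently, and real speakers do not sample exactly from a PCFG. We show that these weaknesses cannot both be removed.

We vary one part of the model. Trees are still scored by products of production weights, but the scores of a string's parses need not be added. For instance, a speaker might draw a tree from a PCFG and, if it is not the preferred parse of its yield, suppress it with a small probability $\epsilon$ so as not to mislead the listener. The scores are then pooled by
$$(1-\epsilon)\sum_i x_i+\epsilon\max_i x_i. \tag{1}$$
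The language is unchanged, and each string probability changes by a factor between $1-\epsilon$ and $1/(1-\epsilon)$. Nevertheless, for every fixed $\epsilon>0$, no computable number of samples suffices, even for a learner that knows $\epsilon$ and has unlimited computing power. The same holds for Viterbi scores, and for PCFG strings sampled at a temperature known only to be $1$ or $1.001$.

Our main contribution is a lower bound of $\mathrm{BB}(\Omega(m))$ for every family of continuous homogeneous rules other than a single power sum (Sections 3 and 4). The hard instances have no lexical ambiguity, and every production occurs in a sentence of length at most four and inverse polynomial probability. The two grammars that the learner cannot distinguish bracket almost all sampled sentences differently.

We then show that Algorithm A is consistent under every monotone rule and attains $\mathrm{BB}(O(m))$. It needs $\mathrm{BB}(\Omega(m))$ samples even on ordinary PCFGs (Section 5). Finally we verify that a known power sum does admit a computable bound (Section 6). In particular, our lower bound for all estimators does not apply to a learner that is promised an exact PCFG.

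## 2 Definitions

### 2.1 Anchored Grammars

A CFG $G=\langle\Sigma,V,S,P\rangle$ has productions $A\to a$ and $A\to BC$, with $B,C\ne S$. Every symbol occurs in some complete derivation. The strings of its language $\mathcal L(G)$ are *sentences*, and $\lambda$ is the empty string. Given positive weights $\theta$ on $P$, the score $s(\tau)$ of a tree is the product of the weights of its productions. Isomorphisms rename nonterminals and fix terminals.

The class $\mathfrak G_{\mathrm A}$ of Clark and Fijalkow is defined by three conditions.

- **Anchoring.** Each nonterminal $A$ has an *anchor*, a terminal $a$ whose only production is $A\to a$.
- **Local unambiguity.** Each production has a sentence all of whose parses use that production on the same span.
- **Strict upward monotonicity.** Adding any production enlarges the language.

A *candidate* is an expression $A\to\alpha$ with $\alpha\in\Sigma\cup V^2$. We write $a$ for an anchor of $A$, and $\bar\alpha$ for $\alpha$ with its nonterminals replaced by anchors. Anchors of the same nonterminal are interchangeable in any sentence. We use three facts about $\mathfrak G_{\mathrm A}$ from their paper.

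- **F1** (their Lemma 3.3). A candidate outside $P$ has a *refuting context*: strings $l,r$ with $lar\in\mathcal L(G)$ and $l\bar\alpha r\notin\mathcal L(G)$.
- **F2** (proof of their Lemma 3.1). A production $A\to\alpha$ has a context with $lar\in\mathcal L(G)$ such that every parse of $l\bar\alpha r$ comes from a parse of $lar$, by replacing the subtree $A\to a$ with the subtree $A\to\alpha\Rightarrow^*\bar\alpha$.
- **F3** (their Lemma 3.5). Grammars in $\mathfrak G_{\mathrm A}$ with the same language are isomorphic.

### 2.2 Pooling Rules

**Definition 2.1.** A *pooling rule* is a function $\Phi$ on finite multisets of nonnegative reals such that:

1. zeros are ignored, $\Phi(\emptyset)=0$, and $\Phi(X)>0$ if $X$ has a positive element;
2. $\Phi(\{x\})=x$, and $\Phi(cX)=c\,\Phi(X)$ for $c>0$;
3. for each $k$, $\Phi(\{x_1,\dots,x_k\})$ is continuous on $[0,\infty)^k$.

We write $\Phi(X,Y)$ for the value on the multiset union. The rule is *monotone* if always $\Phi(X,Y)\ge\Phi(X)$.

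The *power sums* are $\Pi_p(X)=(\sum_{x\in X}x^p)^{1/p}$ for $0<p<\infty$. The rule $\Pi_1$ gives ordinary PCFGs, and $\Pi_p$ samples the strings of the grammar with weights $\theta^p$ at temperature $p$. Other monotone rules include the maximum, the sum of the $k$ largest scores, and Equation 1.

A *source* is a triple $(G,\theta,\Phi)$ with $G\in\mathfrak G_{\mathrm A}$. Let $\Phi(w)$ be the value of $\Phi$ on the scores of the parses of $w$. The source emits independent strings with probabilities
$$Q(w)=\Phi(w)/Z,\qquad Z=\sum_w\Phi(w).$$

### 2.3 Sample Complexity

Arbitrarily small weights would make a lower bound trivial, so we exclude them. For $m\ge2$, a source has *size at most $m$* if
$$|P|\le m,\qquad \Sigma\subseteq\{1,\dots,m\},\qquad m^{-3}\le\theta\le m^3,\qquad \sum_w|w|\,\Phi(w)\le m^3 .$$
An anchor of $S$ is a sentence, so $m^{-3}\le Z\le m^3$, and the expected length is at most $m^6$. Every source of finite expected length has some size.

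For a nonempty family $\mathcal F$ of pooling rules, $N_{\mathcal F}(m)$ is the least sample size with which some estimator returns $G$ up to isomorphism, with probability at least $2/3$, on every source of size at most $m$ with $\Phi\in\mathcal F$. The estimator knows $m$ and $\mathcal F$, may be randomized, and need not be computable.

Finally, $\mathrm{BB}(n)$ is the longest running time of a halting two-symbol Turing machine with at most $n$ states, started on a blank tape. It eventually exceeds every computable function (Radó, 1962).

## 3 Masking

By F3, two nonisomorphic grammars in the class differ on some sentence. It is easy to make that sentence very long. The difficulty is to prevent the probabilities of the shorter sentences from revealing the difference. We first solve a finite version of this problem.

A *pattern* is a tuple of bits $\pi=(x,y,x',y')$. It is *ordinary* if $x\le y$ and $x'\le y'$. The *exceptional* pattern is $(1,0,1,0)$. Write $\bar x=1-x$. A *test* is the product of one factor from $\{1,x,\bar x,y,\bar y\}$ and one from $\{1,x',\bar x',y',\bar y'\}$.

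A *list* $I$ is a finite sequence of items $(a,T)$, where $a>0$ and $T$ is a test. We write $I(\pi)$ for the multiset of those $a$ whose test equals $1$ at $\pi$.

**Definition 3.1.** $\Phi$ *masks* $\Psi$ if there are lists $I,J$ such that

- $\Phi(I(\pi))=\Psi(J(\pi))$ at every ordinary pattern, and
- at the exceptional pattern, $I(\pi)$ is nonempty and $J(\pi)$ is empty.

**Lemma 3.1.** *If $p\neq q$, then $\Pi_p$ masks $\Pi_q$.*

*Proof.* Put $\sigma=2^{p/q}=\Pi_q(\{1,1\})^p$.

If $p<q$, then $1<\sigma<2$. Take
$$J=\big((1,y),(1,\bar x)\big),\qquad I=\big(((2-\sigma)^{1/p},1),\ ((\sigma-1)^{1/p},y),\ ((\sigma-1)^{1/p},\bar x)\big).$$
At an ordinary pattern, either one or both of $y,\bar x$ equal $1$. The $p$th powers of the two pooled values are both $1$ in the first case and both $\sigma$ in the second.

If $p>q$, then $\sigma>2$. Take $J=((1,xy'),(1,yx'))$, and form $I$ by appending $((\sigma-2)^{1/p},xx')$. At an ordinary pattern, $xx'=1$ exactly when both tests of $J$ hold, and then both $p$th powers equal $\sigma$. Otherwise $I(\pi)=J(\pi)$, and this multiset has at most one element.

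In either case, the exceptional pattern satisfies one test of $I$ and none of $J$. □

**Lemma 3.2.** *A pooling rule that is not a power sum masks itself.*

*Proof.* Suppose that $\Phi$ does not mask itself. We claim that
$$\Phi(X')<\Phi(X),\ \ \Phi(Y')\le\Phi(Y)\quad\Longrightarrow\quad\Phi(X',Y')<\Phi(X,Y). \tag{2}$$
If this fails, scale $X'$ and $Y'$ by a common factor in $(0,1]$ so that $\Phi(X',Y')=\Phi(X,Y)$. The two hypotheses still hold.

The function $a\mapsto\Phi(X',\{a\})$ is continuous and starts at $\Phi(X')$. It tends to infinity, since it equals $a\,\Phi(X'/a,\{1\})$. So some $a>0$ has $\Phi(X',\{a\})=\Phi(X)$. Likewise some $b\ge0$ has $\Phi(Y',\{b\})=\Phi(Y)$.

Let $J$ give the test $y$ to the elements of $X$ and $\bar x$ to those of $Y$. Let $I$ give $y$ to $X'$, $\bar x$ to $Y'$, $x$ to $a$, and $\bar y$ to $b$. Omit any zeros. The resulting multisets are:

| $(x,y)$ | $I(\pi)$ | $J(\pi)$ |
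|---|---|---|
| $(1,1)$ | $X',a$ | $X$ |
| $(0,1)$ | $X',Y'$ | $X,Y$ |
| $(0,0)$ | $Y',b$ | $Y$ |
| $(1,0)$ | $a,b$ | $\emptyset$ |

Thus $\Phi$ masks itself. This contradiction proves (2).

Now suppose $\Phi(X')=\Phi(X)>0$. Apply (2) to $cX'$ with $Y'=Y$, let $c\uparrow1$, and then exchange $X$ and $X'$. This gives $\Phi(X',Y)=\Phi(X,Y)$. Hence any submultiset can be replaced by its pooled value.

The rest is the classical argument characterizing $L_p$ norms (Bohnenblust, 1940). Let $\phi(k)$ be the value of $\Phi$ on $k$ ones. Replacement gives $\phi(jk)=\phi(j)\phi(k)$, and (2) gives $\phi(k)<\phi(k+1)$. If $2^i\le k^j<2^{i+1}$, then $\phi(2)^i\le\phi(k)^j<\phi(2)^{i+1}$. Letting $j\to\infty$ shows that $\phi(k)=k^{1/p}$, where $1/p=\log_2\phi(2)>0$.

Replacement now gives $\Phi(\{k_1^{1/p},\dots,k_j^{1/p}\})=(k_1+\dots+k_j)^{1/p}$ for positive integers $k_i$. By homogeneity and continuity, $\Phi=\Pi_p$. □

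**Corollary 3.1.** *Unless $\mathcal F$ consists of a single power sum, it contains rules $\Phi_1,\Phi_2$, possibly equal, that mask each other.*

## 4 Indistinguishable Sources

Fix such rules. For $d\in\{1,2\}$, let $(I_d,J_d)$ witness that $\Phi_d$ masks $\Phi_{3-d}$. Let $k\ge2$ bound the lengths of these four lists. Constants in this section may depend on the rules and the lists.

### 4.1 Two-Tape Tests

Put $t=\mathrm{BB}(n)$. We use the reduction of halting to the modified Post correspondence problem (Post, 1946; Sipser, 2013, §5.2) in the following form.

**Fact 4.1.** *There are an alphabet $\Gamma$ of size $O(n)$, binary words $g_0,h_0$, and morphisms $g,h:\Gamma^*\to\{0,1\}^*$ with these properties. The words $g_0,h_0$ and all images of letters have length at most $\log_2n+O(1)$. The equation $g_0g(u)=h_0h(u)$ has a solution, and for every solution the common value has length at least $t$.*

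For the size bounds, first fold the tape of a machine attaining $\mathrm{BB}(n)$ into a one-way tape, using $O(n)$ states and a fixed alphabet. The reduction then has $O(n)$ tiles of bounded length, with at most one state symbol on each side, and every match spells out the computation. Apply a binary prefix code that uses $\log_2n+O(1)$ bits for states and $O(1)$ bits for other symbols.

For $(u,v)\in\Gamma^*\times\{0,1\}^*$, define the bits
$$x=[\,v=g_0g(u)\,],\qquad y=[\,v\ne h_0h(u)\,].$$
Define $x',y'$ in the same way from a second pair $(u',v')$. The pattern is ordinary whenever $|v|,|v'|<t$. Taking both pairs from a solution gives the exceptional pattern. We *encode* the two pairs as $u\#u'\#$ on a left tape and $v\natural v'\natural$ on a right tape, with disjoint tape alphabets.

Our automata have one final state $f$, with no outgoing transitions. Every other state is assigned a tape and has at most one transition for each letter of that tape. A run is therefore determined by its initial state and the two strings it consumes.

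**Lemma 4.1.** *There is such an automaton with $O(n)$ states and transitions in which each test $T$ has a state $q_T\ne f$ that leads to $f$ exactly on the encodings satisfying $T$.*

*Proof.* To compare $v$ with $g_0g(u)$, store the word still to be matched, initially $g_0$. While it is nonempty, match it against the right tape. When it is empty, read the left tape. On a letter $\gamma$, store $g(\gamma)$. On $\#$, check that the next right letter is $\natural$. After a discrepancy, skip past whichever end markers remain.

The stored words have length at most $\log_2n+O(1)$, so there are $O(n)$ states. Only $O(1)$ of them read the left tape, so there are $O(n)$ transitions. The comparison with $h_0h(u)$ is the same.

A test runs two comparisons in succession and keeps only the desired outcomes. Take disjoint automata for the 25 tests and merge their final states. □

### 4.2 Definition of the Grammars

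We define two grammars $G_1,G_2$. In both, each nonterminal has exactly one lexical production, of weight $1$, to a terminal of its own. We use the same name for the nonterminal and its terminal. The nonterminals are:

- $S$;
- for each $(d,i)\in\{1,2\}\times\mathbb Z_k$, a copy $q^{d,i}$ of every state $q$, and a symbol $K^{d,i}$;
- the *tags*, namely the tape letters, three symbols $D_1,D_2,D_3$, and the *entry tags* $E_{q,i,j}$ and $F_{d,j}$, for all states $q$, all $i,j\in\mathbb Z_k$ and $d\in\{1,2\}$.

The binary productions are as follows.

| Production | Weight | Included |
|---|---|---|
| $S\to WW$ | $1$ | for every tag $W$ |
| $S\to E_{q,i,j}\,q^{1,i}$ and $S\to E_{q,i,j}\,q^{2,j}$ | $1$ | always |
| $S\to F_{d,j}\,q_T^{d,\,i+j}$ | $a$ | if item $i$ of $I_d$ is $(a,T)$ |
| $S\to F_{d,j}\,q_T^{3-d,\,i+j}$ | $a$ | if item $i$ of $J_d$ is $(a,T)$ |
| $q^{d,i}\to b\,\tilde q^{\,d,i}$ | $m^{-3}$ | for each left transition $q\xrightarrow{b}\tilde q$ |
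| $q^{d,i}\to \tilde q^{\,d,i}\,b$ | $m^{-3}$ | for each right transition $q\xrightarrow{b}\tilde q$ |
| $f^{1,i}\to D_1K^{1,i}$ and $f^{2,i}\to K^{2,i}D_3$ | $1$ | always |
| $K^{1,i}\to D_2D_3$ | $m^2$ | in $G_1$ only |
| $K^{2,i}\to D_1D_2$ | $m^2$ | in $G_2$ only |

The last two rows are the *closing* productions. Each grammar has $O(n)$ productions. Given a large $m$, we take $n=\lfloor cm\rfloor$, with $c>0$ small enough that there are at most $m$.

Apart from $S$ and the strings $WW$, every sentence has one of the forms
$$E\,l\,q^{d,i}\,r,\qquad E\,l\,D_1K^{1,i}\,r,\qquad E\,l\,K^{2,i}D_3\,r,\qquad E\,l\,D_1D_2D_3\,r .$$
Here $E$ is an entry tag, and a run consumes $l$ on the left tape and the reverse of $r$ on the right tape. We call sentences of the last form *closed*.

A sentence of one of the first three forms names its copy of the automaton, and its entry tag leads to at most one state of that copy. So every sentence that is not closed has a unique parse, the same in both grammars. A closed sentence has at most one parse in $G_d$ for each copy $(d,i)$, and no others.

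The $k^2$ sentences $E_{f,i,j}D_1D_2D_3$ are the *core* sentences. Each has one parse in each grammar, with brackets
$$[E\,[D_1\,[D_2D_3]]]\ \text{ in }G_1,\qquad [E\,[[D_1D_2]\,D_3]]\ \text{ in }G_2. \tag{3}$$

### 4.3 The Structural Conditions

**Lemma 4.2.** *$G_1$ and $G_2$ belong to $\mathfrak G_{\mathrm A}$ and are not isomorphic.*

*Proof.* They are anchored by construction, and nonisomorphic by (3). The tags $E_{q,i,j}$ enter every state of every copy directly. Hence every production occurs in a sentence of length at most four with a unique parse, which gives local unambiguity.

For strict upward monotonicity, we give contexts for each nonterminal $A$ such that the only strings of length one or two fitting all of them are $A$ and the right-hand sides of its binary productions. Any new production for $A$ then creates a new sentence.

For $S$, use $(\lambda,\lambda)$. For an entry tag $W$, use $(\lambda,W)$, since only $WW$ ends in $W$. For any other tag $W$, use $(W,\lambda)$, since only $WW$ begins with $W$.

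For $q^{1,i}$, use $(E_{q,i,j},\lambda)$ for all $j$. Closed sentences have length at least four. So a string of length at most two that fits the $j$th context is $E_{q,i,j}$, $q^{1,i}$, $q^{2,j}$, or a binary right-hand side of one of these two states. Each such right-hand side names its copy. As $k\ge2$, only $q^{1,i}$ and its right-hand sides fit for every $j$. The case of $q^{2,j}$ is symmetric.

For $K^{1,i}$, use $(E_{f,i,j}D_1,\lambda)$. For $K^{2,j}$, use $(E_{f,i,j},D_3)$. These contexts admit only the symbol itself and the right-hand side of its closing production.

It remains to refute the closing production of $K^{d,i}$ in $G_{3-d}$. Let $l,r$ come from an encoding with the exceptional pattern. Some item of $I_d$, say item $i_0$, holds at this pattern. Put $j=i-i_0$. The entry tag $F_{d,j}$ then leads to $f^{d,i}$ on $l,r$, so $G_{3-d}$ generates the corresponding sentence containing $K^{d,i}$. Closing it would give $F_{d,j}\,l\,D_1D_2D_3\,r$. This string is not in $\mathcal L(G_{3-d})$, because no test of $J_d$ holds. □

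### 4.4 The Lower Bound

Pool the parses of $G_d$ with $\Phi_d$, and let $Q_d$ be the resulting distribution.

**Lemma 4.3.** *For large $m$, both sources have size at most $m$, and the core sentences have total probability $1-O(1/m)$ in each. The total variation distance between $Q_1$ and $Q_2$ is at most $2^{-t}$.*

*Proof.* By continuity and homogeneity, $\Phi_d(X)=O(\max X)$ on multisets of at most $k$ elements. So $\Phi_d(w)$ is at most a constant times the total score of the parses of $w$.

There are $O(m^{j+1})$ trees that use $j$ transitions, each with a yield of length at most $j+4$. Such a tree has score $O(m^{2-3j})$ if its yield is closed, and $O(m^{-3j})$ otherwise. The closed sentences with $j=0$ are exactly the core sentences, each of score $m^2$. All other sentences together contribute $O(m)$ to $\sum_w|w|\Phi_d(w)$. This proves the first two assertions.

A sentence longer than $t$ has $j\ge t-3$. Such sentences therefore have total probability $O(m^{9-2t})$, which is at most $2^{-t}$ for large $m$.

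We next check that $\Phi_1(w)=\Phi_2(w)$ whenever $|w|\le t$. This is clear if $w$ is not of closed form. A closed string beginning with $E_{q,i,j}$ either has no parse in either grammar, or has one parse in each, with the same score.

A closed string beginning with $F_{d,j}$ has no parse unless $l,r$ come from an encoding. If they do, its pattern $\pi$ is ordinary. The scores of the parses are then $m^{2-3|lr|}I_d(\pi)$ in $G_d$ and $m^{2-3|lr|}J_d(\pi)$ in $G_{3-d}$. These pool to the same value, by masking and homogeneity.

Thus $Q_1$ and $Q_2$ coincide when conditioned on $|w|\le t$, an event of probability at least $1-2^{-t}$ under each. □

**Theorem 4.1.** *Let $\mathcal F$ be a nonempty family of pooling rules that does not consist of a single power sum. There is a $c>0$ such that, for all large $m$,*
$$N_{\mathcal F}(m)\ \ge\ \mathrm{BB}(\lfloor cm\rfloor).$$
*Moreover, suppose a procedure receives at most $\mathrm{BB}(\lfloor cm\rfloor)$ samples and brackets a fresh sentence. On some source of size at most $m$ with rule in $\mathcal F$, its output matches the unlabeled brackets of a parse with probability at most $1/2+O(1/m)$.*

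*Proof.* Samples of size $N$ from the two sources are within total variation distance $N2^{-t}$. An estimator that succeeds on both with probability $2/3$ therefore needs $N\ge2^t/3\ge t$.

By (3), no bracketing of a core sentence is correct in both grammars. So the two success probabilities of a bracketing procedure sum to at most $1+(N+1)2^{-t}+O(1/m)$. □

## 5 The Naive Estimator

We restate Algorithm A in terms of ratios. In a sample of size $N$, let $n(w)$ count the sentence $w$, and let $\hat{\mathbb E}(a)$ be the mean number of occurrences of $a$ per sentence. Put
$$\hat R(a,u)=\min_{l,r:\ n(lar)>\sqrt N}\ \frac{n(lur)}{n(lar)} .$$
Write $a\preceq u$ if none of these ratios is zero. This is the algorithm's test that the estimated Rényi divergence is finite.

The algorithm keeps the terminals $a$ for which $b\preceq a$ always implies $a\preceq b$. From each class of mutually related terminals it takes the most frequent one, $a$, and creates a nonterminal $[[a]]$. The representative seen most often as a whole sentence gives the start symbol. The productions are

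- $[[a]]\to d$ if $a\preceq d$, with weight $\hat{\mathbb E}(a)\hat R(a,d)$;
- $[[a]]\to[[b]][[c]]$ if $a\preceq bc$, with weight $\hat{\mathbb E}(a)\hat R(a,bc)/(\hat{\mathbb E}(b)\hat{\mathbb E}(c))$.

For a production $A\to\alpha$, let $\kappa$ be the score of the subtree $A\to\alpha\Rightarrow^*\bar\alpha$ divided by $\theta(A\to a)$. In a source of size at most $m$, we have $\kappa\ge m^{-12}$.

**Lemma 5.1.** *For every production of a source of size at most $m$ with a monotone rule, $\hat R(a,\bar\alpha)\to\kappa$ in probability, and*
$$\Pr[a\not\preceq\bar\alpha]\le 2m^6\sqrt N\exp\!\big(-\sqrt N/(2m^{24})\big).$$

*Proof.* We may assume $\bar\alpha\ne a$. Subtree replacement maps the parses of $lar$ injectively to parses of $l\bar\alpha r$, and multiplies their scores by $\kappa$. Homogeneity and monotonicity give $Q(l\bar\alpha r)\ge\kappa Q(lar)$. Equality holds at the context from F2.

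Let $M=n(lar)+n(l\bar\alpha r)$. Given $M$, the count $n(l\bar\alpha r)$ is binomial with success probability at least $\kappa/(1+\kappa)$. When $M>\sqrt N$, Hoeffding's inequality bounds the conditional probability of
$$n(l\bar\alpha r)/M\le\kappa/(1+\kappa)-\eta \tag{4}$$
by $e^{-2\eta^2\sqrt N}$. By Markov's inequality and the bound on expected length,
$$\sum_{l,r}\Pr[M>\sqrt N]\le\sqrt N\sum_{l,r}\big(Q(lar)+Q(l\bar\alpha r)\big)\le2m^6\sqrt N.$$
So (4) holds in some context with $n(lar)>\sqrt N$ with probability at most $2m^6\sqrt N e^{-2\eta^2\sqrt N}$.

Taking $\eta=m^{-12}/2$ gives the stated inequality. Taking $\eta$ arbitrarily small bounds $\hat R$ asymptotically from below by $\kappa$. The law of large numbers at the context from F2 gives the matching bound from above. □

We also use *introspective encoding*: every binary string of length $b\ge2$ is printed from a blank tape by a two-symbol machine with $O(b/\log b)$ states (Ben-Amram and Petersen, 2002; see Aaronson, 2020).

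**Theorem 5.1.** *There is an absolute constant $C$ such that, on every source of size at most $m$ with a monotone rule, Algorithm A recovers the CFG with probability at least $2/3$ whenever $N\ge\mathrm{BB}(Cm)$. As $N\to\infty$ this probability tends to $1$, and the estimated score of each tree $\tau$ converges in probability to $s(\tau)/Z$.*

*Proof.* Let $\ell$ be least such that every candidate outside $P$ has a refuting context with $|lar|\le\ell$. These candidates include $A\to SS$, so every terminal occurs in a sentence of length at most $\ell$.

There are at most $2m^\ell$ such sentences. By monotonicity, each has probability at least $m^{-3(2\ell-1)}/Z\ge m^{-6\ell}$. Chernoff bounds and Lemma 5.1 give an absolute constant $C_0$ such that, for $N\ge m^{C_0\ell}$, the following event has probability at least $2/3$, tending to $1$:

- each of these sentences occurs more than $\sqrt N$ times, and
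- $a\preceq\bar\alpha$ holds for every production and every choice of anchors.

On this event, $a\preceq\bar\alpha$ holds exactly when $A\to\alpha\in P$. Also, if $a$ anchors $A$ and $B\to d\in P$ with $B\ne A$, then $d\not\preceq a$. Indeed, the refuting context for $B\to a$ makes $ldr$ frequent and $lar$ impossible.

It follows that the algorithm keeps exactly the anchors. If $a$ anchors $A$ and $d\preceq a$, then only $A$ generates $d$, so $a\preceq d$. If $d$ is generated by both $A$ and $B\ne A$, then $a\preceq d$ and $d\not\preceq a$, so $d$ is discarded. The classes, the start symbol and the productions are then correct.

Put $\gamma_A=\mathbb E_Q(a)/\theta(A\to a)$, where $\mathbb E_Q(a)$ is the expected count of $a$. By homogeneity this does not depend on the choice of anchor. By Lemma 5.1, the estimated weights converge to
$$\gamma_A\,\theta(A\to d)\qquad\text{and}\qquad\frac{\gamma_A}{\gamma_B\gamma_C}\,\theta(A\to BC).$$
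In a tree all these factors cancel except $\gamma_S=1/Z$.

Finally, $(G,m)$ has a description of $O(m\log m)$ bits. A machine with $O(m)$ states can print it, find $\ell$ by exhaustive search, run for another $m^{C_0\ell}$ steps, and halt. The search terminates by F1. Hence $m^{C_0\ell}\le\mathrm{BB}(Cm)$. □

The algorithm needs this much data even in its original setting.

**Corollary 5.1.** *There is a $c>0$ such that, for all large $m$, some source of size at most $m$ with the ordinary sum rule makes Algorithm A return a wrong CFG with probability $1-o(1)$, at every sample size $m^{50}\le N\le\mathrm{BB}(\lfloor cm\rfloor)$.*

*Proof.* Apply Section 4 with $\Phi_1=\Pi_2$ and $\Phi_2=\Pi_1$. By Lemma 5.1, $K^{1,0}\preceq D_2D_3$ holds with probability $1-o(1)$ under $Q_1$. By Lemma 4.3, the same is true under $Q_2$. To return $G_2$, the algorithm must make a nonterminal from every terminal. It then includes $K^{1,0}\to D_2D_3$, which is not in $G_2$. □

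## 6 Known Power Sums

For completeness, we show that the exception in Theorem 4.1 is necessary. The auxiliary lemma adapts the dimension argument for equivalence of weighted automata (Schützenberger, 1961). In it, the weight of a string is the sum of the scores of its parses.

**Lemma 6.1.** *Two anchored weighted CFGs with $n$ and $n'$ nonterminals that give equal weights to all strings shorter than $(n+1)(n'+1)$ give equal weights to all strings.*

*Proof.* We use power series in the noncommuting letters of $\Sigma$ over the rational function field $\mathbb F=\mathbb R(\xi_{a,i}:a\in\Sigma,\ i\ge0)$. Let $\sigma$ be the shift $\xi_{a,i}\mapsto\xi_{a,i+1}$, applied to coefficients. The *order* of a series is the length of its shortest word with nonzero coefficient. Let $y_A$ and $x_B$ be the series generated by the nonterminals of the first and second grammar respectively.

Choose one anchor for each $B$. Put $z_a=x_B$ if $a$ is the chosen anchor of $B$, and $z_a=a$ for the other letters. The linear parts of the $z_a$ are independent, so $z_a=\sum_b bM_{ba}$ for an invertible matrix $M$ of series. Every series therefore has a unique expansion
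$$f=f(0)+\sum_a z_af_a,\qquad \operatorname{ord}(f-f(0))=1+\min_a\operatorname{ord}f_a .$$
The mirror argument for the first grammar gives
$$\operatorname{ord}\sum_Ag_Ay_A=1+\min_A\operatorname{ord}g_A. \tag{5}$$

Define $\nabla f=\sum_a\xi_{a,0}\,\sigma(f_a)$. The $\xi_{a,0}$ are linearly independent over $\sigma(\mathbb F)$, so $\nabla$ lowers every finite positive order by exactly one. It is additive, and for $c\in\mathbb F$,
$$\nabla(cf)=\sigma(c)\nabla f,\qquad \nabla(fy_A)=(\nabla f)y_A+\sigma(f(0))\nabla y_A. \tag{6}$$

Let $U$ be the span of $1$ and the $x_B$, and let $W_s=U+\operatorname{span}\{\nabla^iy_A:0\le i\le s\}$. Clearly $\nabla U\subseteq U$. The equations of the second grammar express each letter $a$ as a linear combination of the $z_b$ and products $x_Bx_C$, so $\nabla a\in U$. The equations of the first grammar then give $\nabla y_A\in U+\sum_CW_1y_C$. Induction on $s$, using (6), yields
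$$W_s\subseteq U+\sum_AW_s\,y_A. \tag{7}$$

Suppose that the difference of the two start series, $f_L\in W_0$, has finite order $L$. Starting with $s=0$, we construct series $f_{L-1},\dots,f_0$ with $\operatorname{ord}f_j=j$. Given $f_j\in W_s$ with $j\ge1$, use (7) to write $f_j=u_j+\sum_Ag_{j,A}y_A$. Since $f_j(0)=0$, the series $u_j$ lies in the span of the $x_B$. There are two cases.

- If $u_j=\sum_{i>j}c_iu_i$ for some scalars $c_i$, then $f_j-\sum_{i>j}c_if_i$ has order $j$ and lies in $\sum_AW_sy_A$. By (5), $W_s$ contains a series of order $j-1$. Take it as $f_{j-1}$.
- Otherwise take $f_{j-1}=\nabla f_j$ and increase $s$ by one.

The second case occurs at most $n'$ times. So $W_{n'}$ contains $L+1$ series of distinct orders, and these are linearly independent. Hence $L+1\le\dim W_{n'}\le(n+1)(n'+1)$. □

**Theorem 6.1.** *For a nonempty family $\mathcal F$ of pooling rules, $N_{\mathcal F}$ has a computable upper bound if and only if $\mathcal F=\{\Pi_p\}$ for some $0<p<\infty$.*

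*Proof.* Theorem 4.1 gives one direction. For the other, fix $p$ and put $L=2m^6\ge(m+1)^2$. A *profile* of a CFG is its vector of string weights up to length $L$, normalized to sum to $1$, for some production weights in $[m^{-3\lceil p\rceil},m^{3\lceil p\rceil}]$.

Up to isomorphism, there are finitely many anchored CFGs with at most $m$ productions and terminals in $\{1,\dots,m\}$. Each has a compact semialgebraic set of profiles. Since the first-order theory of the reals is decidable (Tarski, 1951), we can compute a rational $\delta(m)>0$ below every nonzero distance between two of these sets.

If two grammars in $\mathfrak G_{\mathrm A}$ share a profile, rescale the start productions of one so that their short strings have equal weights. By Lemma 6.1 and F3, they are isomorphic. So an estimate of the target's profile within $\delta(m)/3$ determines its CFG.

That profile, for the weights $\theta^p$, is obtained by conditioning $Q$ on $|w|\le L$, raising each entry to the power $p$, and normalizing. The conditioning event has probability at least $1/2$, by Markov's inequality. For fixed $p$, the last two steps are Hölder continuous on the simplex, with a constant computably bounded in its dimension. Hoeffding's inequality now gives a computable sample size. □

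## 7 Discussion and Conclusion

The closest earlier work is Clark and Fijalkow (2020), which builds on the anchor condition of Stratos et al. (2016). The class $\mathfrak G_{\mathrm A}$, the estimator and the subtree replacement inequality are theirs. They prove consistency for the sum rule and give no sample bound. Theorem 5.1 follows their argument, which turns out to need only homogeneity and monotonicity.

Undecidability has long been used to obtain lower bounds on data in grammatical inference. De la Higuera (1997) uses it to rule out polynomial characteristic samples for context-free and linear grammars. Chen et al. (2025) show that CFGs have no computable bound on the training length needed for length generalization. Arenas et al. (2025) prove a corresponding result for language generation in the limit. Our use of long computations comes from this tradition. In those settings, however, the learner sees only which strings belong to the language. Here it also sees frequencies determined by the grammar, and Section 6 shows that these can reduce the requirement to a computable amount. The masking lemmas identify exactly which pooling rules prevent this.

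Ryabko (2005) and Soloveichik (2008) obtain very large sample lower bounds for learning arbitrary computable classifiers. Their bounds arise because the learner must be computable. Ours is information-theoretic, and applies to a model with finitely many structures and at most $m$ real parameters for each.

These are worst-case results, and we do not suggest that natural grammars resemble those of Section 4. They do show what a robust quantitative theory must add. The three structural conditions guarantee that each wrong production has a refuting context, but put no usable bound on its length. Under a monotone rule, a bound of $\ell$ on that length gives sample complexity $m^{O(\ell)}$, by the proof of Theorem 5.1. Without some further assumption of this kind, a computable guarantee requires knowing that speakers pool their parses by one particular power sum.

## References

Scott Aaronson. 2020. The busy beaver frontier. *SIGACT News*, 51(3).

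Marcelo Arenas, Pablo Barceló, Luis Cofré, and Alexander Kozachinskiy. 2025. Language generation: Complexity barriers and implications for learning. arXiv:2511.05759.

Amir M. Ben-Amram and Holger Petersen. 2002. Improved bounds for functions related to busy beavers. *Theory of Computing Systems*, 35(1).

Frederic Bohnenblust. 1940. An axiomatic characterization of $L_p$-spaces. *Duke Mathematical Journal*, 6(3).

Thomas Chen, Tengyu Ma, and Zhiyuan Li. 2025. Non-asymptotic length generalization. arXiv:2506.03085.

Alexander Clark and Nathanaël Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the Association for Computational Linguistics*, 8:409–422.

Colin de la Higuera. 1997. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27.

Emil L. Post. 1946. A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society*, 52.

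Tibor Radó. 1962. On non-computable functions. *Bell System Technical Journal*, 41(3).

Daniil Ryabko. 2005. On computability of pattern recognition problems. In *Algorithmic Learning Theory*.

Marcel-Paul Schützenberger. 1961. On the definition of a family of automata. *Information and Control*, 4.

Michael Sipser. 2013. *Introduction to the Theory of Computation*, third edition. Cengage.

David Soloveichik. 2008. Statistical learning of arbitrary computable classifiers. arXiv:0806.3537.

Karl Stratos, Michael Collins, and Daniel Hsu. 2016. Unsupervised part-of-speech tagging with anchor hidden Markov models. *Transactions of the Association for Computational Linguistics*, 4:245–257.

Alfred Tarski. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.
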